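# Estimating Omissions from Any Number of Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

The mark-recapture method uses the overlap between independent searches to estimate how many items they all missed. For two searches of predetermined size, Webster and Kemp calculated the posterior moments exactly. Here we treat any number of searches, which may be for a predetermined number of items or for every item. With a flat prior, a simple estimate is shown to lie within 1/9 of an item of the posterior mean, for all data that give a finite mean. The constant 1/9 cannot be reduced. The same bound holds for the Wasserstein distance between the whole posterior and an explicit Gauss hypergeometric distribution, and it gives two-sided bounds for every finite moment. The error vanishes in the case that Webster and Kemp solved. We also express the exact moments through values of the zeta function. For three predetermined searches the mean is always transcendental, so no algebraic formula can be exact.

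## 1 Introduction

When several people search the same collection, the items that they find in common indicate how many remain unfound. For two searches this idea gives the Lincoln-Petersen estimate and its refinement by Chapman (1951). Wildlife surveys, disease registers and literature reviews often involve more than two searches, and for these Darroch (1958) studied the maximum likelihood estimate. When the overlaps are small, the most likely number of omissions can be far below the expected number.

Suppose that $k$ independent searches are made for $N$ items, and that within each search all items are equally easy to find. The searches find $n_1,\dots,n_k\ge1$ items, of which $N_f$ are distinct. Write
$$X=N-N_f,\qquad D=n_1+\dots+n_k-N_f$$
for the number missed and the number of repeat finds. Angled brackets denote posterior expectations, and $\sigma^2$ is the posterior variance. For two searches of predetermined size and a flat prior, the main result of Webster and Kemp (2013) is
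$$\langle X\rangle=\frac{(n_1-D+1)(n_2-D+1)}{D-2},\qquad \sigma^2=\frac{\langle X\rangle(\langle X\rangle+N_f)}{D-3},\tag{1}$$
for $D>2$ and $D>3$ respectively, with similar expressions for higher moments. When both searchers look for every item and the prior is flat, they approximate the mean with relative error at most $1/(N_f+1)$. They caution that their corresponding approximation for the variance is not guaranteed to be accurate.

The posterior behind (1) is a generalised Waring distribution, as also found by Roberts (1967) and García-Pelayo (2006). Rivest and Yauck (2023) extend (1) to a conjugate family of priors, still with two searches. For more searches, Castledine (1981) approximated the posterior, George and Robert (1992) sampled from it, and García-Pelayo (2006) expressed it through a ${}_kF_{k-1}$ series. Rivest and Yauck (2023, Section 5) remark that this posterior appears not to have been investigated further, and that their method does not in general extend to it. We know of no earlier formula for its mean with an error bound that is uniform in the data.

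We obtain such a formula here. For searches of predetermined size with $D\ge3$, let $y_0>N_f+1$ solve
$$1-\frac{N_f+1}{y_0}=\prod_{i=1}^k\Big(1-\frac{n_i}{y_0}\Big).$$
This is Darroch's likelihood equation with $N_f+1$ in place of $N_f$. We prove that
$$0\;\le\;\frac{D-1}{D-2}\,(y_0-N_f-1)-\langle X\rangle\;\le\;\frac{D-1}{18(D-2)}\;\le\;\frac19.\tag{2}$$
The error is absolute, although $k$ and $\langle X\rangle$ may be arbitrarily large. For each $D$, the bound $(D-1)/(18(D-2))$ is the best possible.

Two standard devices are used. One is Stein's identity for a birth-death chain (Brown and Xia 2001). The other is that stochastic ordering turns a Wasserstein distance into a difference of means, as exploited for posteriors by Ley, Reinert and Swan (2017). The new steps are the choice of comparison distribution and the sharp bound for its error.

Section 2 puts the two search procedures into a common form. Section 3 derives the estimates, collects them in Theorem 1, calculates the exact moments and gives examples. Section 4 considers other priors and procedures, and Section 5 concludes. The appendices establish the constant $1/18$.

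## 2 Bayesian formulation

Write $z^{(m)}=z(z-1)\cdots(z-m+1)$. Until Section 4 the prior for $N$ is flat.

### 2.1 The two search procedures

If the sizes $n_i$ are fixed in advance, each search returns a uniformly random subset of its given size. Counting the ways in which the observed overlaps can occur gives
$$P(N\mid\text{data})\propto\frac{N^{(N_f)}}{\prod_i N^{(n_i)}},\qquad N\ge N_f.\tag{3}$$
If a searcher instead looks for every item, with a uniform prior for their detection probability, then $P(n_i\mid N)=1/(N+1)$. When all $k$ searchers do this, (3) is multiplied by $(N+1)^{-k}$. For $k=2$ these two posteriors are equations (10) and (8) of Webster and Kemp.

### 2.2 A common form

Let $p(x)$ be the posterior probability that $X=x$. In both cases the ratio of successive terms satisfies
$$(x+1)\,p(x+1)=b(x+\rho)\,p(x),\qquad b(y)=y\prod_{i=1}^K\Big(1-\frac{m_i}{y}\Big).\tag{4}$$
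With $S=\sum_i m_i$ and $d=S-\rho$, the parameters are as follows.

| Procedure | $m_1,\dots,m_K$ | $\rho$ | $d$ |
|---|---|---|---|
| Predetermined sizes | $n_1,\dots,n_k$ | $N_f+1$ | $D-1$ |
| Every item sought | $n_1+1,\dots,n_k+1,\,1$ | $N_f+2$ | $D+k-1$ |

We study (4) for arbitrary real $\rho>m_1\ge\dots\ge m_K>0$, with $K\ge2$. Since $p(x+1)/p(x)=1-(d+1)/x+O(x^{-2})$, the probability $p(x)$ is asymptotic to a positive multiple of $x^{-d-1}$. The moment of order $r$ is therefore finite exactly when $r<d$. We assume $d>1$ and write $\mu=\langle X\rangle$.

## 3 Results

### 3.1 Preliminary identities

For $y>m_1$, let $H$ be a sum of independent Bernoulli variables with means $m_i/y$. Define the following functions of $y$:
$$P_j=\Pr(H=j),\quad T_j=\Pr(H\ge j),\quad M=\sum_{j\ge2}T_j,\quad \kappa=\frac{T_2^2-P_2M}{T_2^3}.$$
Then $b=yP_0$ and $\sum_{j\ge1}T_j=S/y$. Put
$$W(y)=S-y+b(y)=yM.$$
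Differentiation gives $yP_0'=P_1$ and $yP_1'=2P_2-P_1$, so
$$W'=-T_2,\qquad T_2'=-2P_2/y.\tag{5}$$

Convolution preserves log-concavity (Keilson and Gerber 1971), so the sequence $P_j$ and its tail sums $T_j$ are log-concave. Comparison with a geometric series gives
$$T_2+T_3\le M\le \frac{T_2}{1-T_3/T_2}.$$
Multiplying by $P_2=T_2-T_3$ shows that $0\le\kappa\le T_3^2/T_2^3$. The last ratio is at most one, by log-concavity and $T_0=1$.

For a second bound, let $H'$ be $H$ without its first two summands. Log-concavity gives $\Pr(H'\ge j+1)\le\Pr(H'\ge1)\Pr(H'\ge j)$ for $j\ge0$. Conditioning on the first two summands then gives $T_3\le T_2(S-m_1-m_2)/y$. Since $T_2\ge m_1m_2/y^2$, we conclude that
$$0\le\kappa\le\eta,\qquad \eta=\min\Big\{1,\frac{(S-m_1-m_2)^2}{m_1m_2}\Big\}.\tag{6}$$

Inside expectations, functions of $y$ are evaluated at $y=X+\rho$. Define
$$v(x)=x-b(x+\rho)=d-W(x+\rho).$$
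Summing (4) by parts gives Stein's identity,
$$\langle v\,g(X)\rangle=\big\langle b\,[g(X+1)-g(X)]\big\rangle=\big\langle X\,[g(X)-g(X-1)]\big\rangle.\tag{7}$$
It holds if the sums converge and $g(x)=o(x^d)$, because the boundary term $(x+1)p(x+1)g(x)$ then tends to zero. These conditions are met in each use below.

Taking $g=1$ gives $\langle v\rangle=0$, so $\langle W\rangle=d$ and $\langle b\rangle=\mu$. By (5), $0\le v(x+1)-v(x)\le T_2(x+\rho)\le1$. Also $bT_2\le\min(W,b)$, so taking $g=v$ gives
$$\langle v^2\rangle\le\min(d,\mu).\tag{8}$$

### 3.2 The mean of (4)

The function $W$ decreases strictly to zero, and $W(\rho)=d+b(\rho)>d$. Hence there is a unique $y_0>\rho$ with $W(y_0)=d$, or equivalently
$$1-\frac{\rho}{y_0}=\prod_i\Big(1-\frac{m_i}{y_0}\Big).$$
Set
$$x_0=y_0-\rho,\qquad \gamma=\frac{d}{T_2(y_0)}-x_0,\qquad \mu^*=\frac{d\,x_0}{d-1}.\tag{9}$$
Because $W\ge yT_2$, we have $\gamma\ge\rho$.

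Now use $W$ as the independent variable, and write $\Phi(W)=yW$. From (5),
$$\Phi'(W)=y-W/T_2,\qquad \Phi''(W)=-2\kappa.$$
In particular $\Phi(d)=y_0d$ and $\Phi'(d)=\rho-\gamma$. Taylor's formula about $W=d$ reads $yW=y_0d+(\gamma-\rho)v-R$, where
$$R=2\int_d^W\kappa(t)(W-t)\,dt,\qquad 0\le R\le\eta v^2.\tag{10}$$
Here $\kappa(t)$ means the value of $\kappa$ at the point where $W=t$. Substituting $W=d-v$ and $y=x+\rho$ gives
$$(x+\gamma)\,v(x)=d\,(x-x_0)+R.\tag{11}$$
With $g(x)=x+\gamma$, identity (7) becomes $d(\mu-x_0)+\langle R\rangle=\mu$. Therefore
$$\mu^*-\mu=\frac{\langle R\rangle}{d-1}.\tag{12}$$

Equations (8) and (10) give $0\le\langle R\rangle\le\eta\min(d,\mu)$. To obtain the sharp constant we use the pointwise inequality
$$R\le v\,G(y),\qquad G(y)=\frac1{18}\int_{y_0}^y\frac{W(z)}{b(z)}\,dz,\tag{13}$$
which is proved in Appendix A. The integrand is $O(z^{-2})$, so $G$ is bounded on $[\rho,\infty)$. Since $W$ decreases and $b$ increases, $b(y)[G(y+1)-G(y)]\le W(y)/18$. Identity (7) now gives $\langle R\rangle\le\langle W\rangle/18=d/18$. Altogether,
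$$0\le\mu^*-\mu\le\varepsilon,\qquad \varepsilon=\frac{\min\{d/18,\ \eta d,\ \eta\mu^*\}}{d-1}.\tag{14}$$

### 3.3 Comparison with a Gauss hypergeometric distribution

Let $X^*$ have probabilities $p^*(x)$, for $x=0,1,\dots$, determined by
$$\frac{p^*(x+1)}{p^*(x)}=\frac{x^2+(\gamma-d)x+dx_0}{(x+1)(x+\gamma)}.\tag{15}$$
By (11) the numerator equals $(x+\gamma)b(x+\rho)+R$, so it is positive. The $p^*(x)$ are the normalised terms of a ${}_2F_1$ series, as in the two-search problem. When the numerator has complex roots, this is the distribution studied by Rodríguez-Avi et al. (2004).

The ratio (15) is $1-(d+1)/x+O(x^{-2})$. Hence (7) applies to $X^*$, with $v(x)$ replaced by $d(x-x_0)/(x+\gamma)$. This amounts to setting $R=0$ in (11), so $X^*$ has mean $\mu^*$.

Because $R\ge0$, the ratio $p^*(x)/p(x)$ is non-decreasing, and so $X^*$ is stochastically at least as large as $X$. Applying the two quantile functions to a single uniform variable gives a coupling with $X\le X^*$. In this coupling $\langle|X^*-X|\rangle=\mu^*-\mu$, and no coupling can give a smaller value. Thus $\mu^*-\mu$ is exactly the Wasserstein distance between the two distributions.

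### 3.4 The variance and higher moments

Let a subscript $j$ on $\mu$, $\mu^*$ or $\varepsilon$ mean that $\rho$ is replaced by $\rho+j$, and hence $d$ by $d-j$, with the $m_i$ unchanged.

The weights $(x+1)p(x+1)$ satisfy (4) with $\rho+1$ in place of $\rho$. If $\tilde X$ has that distribution, then
$$\langle Xf(X)\rangle=\mu\,\langle f(\tilde X+1)\rangle.\tag{16}$$
Iterating gives $\langle X^{(r)}\rangle=\mu_0\mu_1\cdots\mu_{r-1}$ for integers $1\le r<d$, and (14) bounds every factor. In particular $\sigma^2/\mu=1+\mu_1-\mu_0$ when $d>2$.

A second estimate of the variance is better when $d$ is large. Let $d>2$, and take $g(x)=(x+\gamma)(x-\mu)$ in (7). Using (11), we find
$$(d-2)\sigma^2=\mu(\mu+\gamma-1)-\operatorname{Cov}(R,X).$$
Taking $g(x)=x$ gives $\operatorname{Cov}(v,X)=\mu$. Since $x-v(x)$ is non-decreasing, it follows that $\mu\le\sigma^2$.

Next put $\tilde v=v(\tilde X+1)-1$, which plays the role of $v$ for $\tilde X$. It has mean zero, and $\langle\tilde v^2\rangle\le d-1$ by (8). Using (7) with $g=v^3$, the bound $v(x-1)\ge v(x)-1$, and (16),
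$$\langle v^4\rangle\le\mu\,\big\langle(\tilde v+1)^3-\tilde v^3\big\rangle=\mu\,\big(3\langle\tilde v^2\rangle+1\big)\le3d\mu.$$
The Cauchy-Schwarz inequality and (10) therefore give
$$|\operatorname{Cov}(R,X)|\le\eta\sigma\sqrt{3d\mu}\le\eta\sigma^2\sqrt{3d}.$$

These calculations give parts (i) to (iii) of the main result. Part (iv) is proved in Appendix C.

**Theorem 1.** *Let $X$ have the distribution (4), with $d>1$. Define $\eta$, $\gamma$, $\mu^*$, $\varepsilon$ and $X^*$ by (6), (9), (14) and (15).*

*(i) There is a coupling with $X\le X^*$ and $\langle X^*-X\rangle=\mu^*-\mu\le\varepsilon$. If $d\ge2$, then $\varepsilon\le1/9$.*

*(ii) For every integer $1\le r<d$,*
$$\langle X^{(r)}\rangle=\prod_{j=0}^{r-1}\mu_j,\qquad \mu_j^*-\varepsilon_j\le\mu_j\le\mu_j^*.$$

*(iii) If $d>2$, then*
$$-\varepsilon_1\le\frac{\sigma^2}{\mu}-(1+\mu_1^*-\mu_0^*)\le\varepsilon_0,\qquad \Big|\frac{\mu(\mu+\gamma-1)}{\sigma^2}-(d-2)\Big|\le\eta\sqrt{3d}.$$

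*(iv) For each integer $d\ge2$, the supremum of $\mu^*-\mu$ over all sets of predetermined searches with $D=d+1$ is exactly $d/(18(d-1))$.*

For both procedures in Section 2, $d$ is an integer, so the bound $1/9$ applies whenever the mean is finite. Part (i) also shows that upper credible limits calculated from $X^*$ are conservative.

For two predetermined searches we have $\eta=0$, $\gamma=\rho$ and $dx_0=(\rho-m_1)(\rho-m_2)$. Every error term then vanishes, and Theorem 1 reduces to (1) and the corresponding higher moments.

### 3.5 The exact moments

Suppose that $\rho$ and the $m_i$ are integers, as they are for both procedures. The moments can then be found by the partial fraction method familiar from work on zeta values (e.g. Ball and Rivoal 2001). By (4), $p(x)$ is proportional to $f_\rho(x+\rho-1)$, where
$$f_\rho(z)=\frac{z^{(\rho-1)}}{\prod_iz^{(m_i)}}=\sum_{j=0}^{m_2-1}\sum_{s=1}^{K-1}\frac{A_{j,s}}{(z-j)^s}$$
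with rational coefficients $A_{j,s}$. The poles have order at most $K-1$ because $z^{(m_1)}$ divides the numerator. Also $\sum_jA_{j,1}=0$, because $f_\rho(z)=O(z^{-2})$ when $\rho<S$. Summing over $z\ge\rho-1$ gives the normalising constant
$$Z_\rho=\sum_{s=2}^{K-1}\zeta(s)\sum_jA_{j,s}\;-\;\sum_{j,s}A_{j,s}\sum_{l=1}^{\rho-2-j}\frac1{l^s}.$$
Since $(z-\rho+1)^{(r)}f_\rho(z)=f_{\rho+r}(z)$, the exact factorial moments are
$$\langle X^{(r)}\rangle=Z_{\rho+r}/Z_\rho,\qquad r<d.\tag{17}$$

The case $K=3$ includes three predetermined searches. It also includes two searches for every item, the case that Webster and Kemp approximated. Here $Z_\rho=C_\rho+B_\rho\pi^2/6$, where $C_\rho$ is rational and
$$B_\rho=\sum_{j=0}^{m_3-1}\frac{\prod_{l=m_1}^{\rho-2}(j-l)}{\prod_{0\le l<m_2,\,l\ne j}(j-l)\ \prod_{0\le l<m_3,\,l\ne j}(j-l)}.$$
Every summand is non-zero and has sign $(-1)^{\rho-1-m_1+m_2+m_3}$, so $B_{\rho+1}/B_\rho<0$. If $\mu=Z_{\rho+1}/Z_\rho$ were algebraic, the transcendence of $\pi$ would force $\mu=B_{\rho+1}/B_\rho$. This is impossible because $\mu>0$, and we have proved the following.

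**Theorem 2.** *For $K=3$, integer parameters and $d>1$, the posterior mean is transcendental.*

In these cases no formula built from the data by arithmetic and roots of polynomials can equal the mean, even for one data set. An algebraic extension of (1) must therefore have an error term.

### 3.6 Examples

When $K=3$ the equation for $y_0$ is quadratic, and
$$y_0=\frac{e_2+\sqrt{e_2^2-4de_3}}{2d},\qquad e_2=m_1m_2+m_1m_3+m_2m_3,\quad e_3=m_1m_2m_3.$$

Suppose that three predetermined searches of two items each find three distinct items. Equation (17) gives $\mu=(8\pi^2-78)/(30-3\pi^2)\approx2.446$, while $\mu^*=2(\sqrt5-1)\approx2.472$.

For predetermined searches of sizes 40, 30 and 20 that find 80 distinct items, $d=9$ and $\varepsilon=1/16$. Theorem 1 gives $223.07<\mu<223.14$. The maximum likelihood estimate of the number missed is only 170.

The first row of Table 1 in Webster and Kemp (2013) concerns two searches for every item, with $n_1=323$, $n_2=101$ and $D=3$. Their estimate is 10593 omissions, with a guaranteed accuracy of about 25. Here $\eta=1/33048$, so $\varepsilon<5\times10^{-5}$, and $\mu=10592.683$ to three decimal places.

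More generally, two searches for every item have $\eta=1/[(n_1+1)(n_2+1)]$. Theorem 1 then determines both $\mu$ and $\sigma^2/\mu$ to within $2/[(n_1+1)(n_2+1)]$ whenever they are finite. This supplies the guarantee for the variance that was previously missing.

### 3.7 Limitations

The bounds compare a formula with the posterior of a specified model. That model retains the assumptions of independent searches and equally detectable items, and the bounds give no protection if these fail. We make no claim about frequentist coverage, or that the variance bounds are sharp.

## 4 Other priors and search procedures

### 4.1 Cases with the same sharp bound

Taking ratios of successive probabilities shows that several other problems have the form (4), so that Theorem 1(i)–(iii) applies unchanged.

- For predetermined searches with the prior $(N-\ell)!/N!$ of Fienberg, Johnson and Junker (1999), where $1\le\ell\le N_f$, append $\ell$ to the $m_i$. This includes the prior $1/N$.
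- If one search is predetermined and the others are for every item, take $m_i=n_i+1$ and $\rho=N_f+2$.
- If all searches are for every item, with Jeffreys' Beta$(\frac12,\frac12)$ priors for the detection probabilities, take $m_i=n_i+\frac12$ and $\rho=N_f+1$.

### 4.2 Arbitrary mixtures and Waring priors

Start from (3), with $y=N+1$. Each search for every item divides $b(y)$ by $1+1/y$. The prior $\Gamma(N+1)/\Gamma(N+1+\ell)$ of Rivest and Yauck (2023) divides it by $1+\ell/y$. Any combination of these has
$$b(y)=y\prod_i(1-m_i/y)\prod_j(1+t_j/y)^{-1},\qquad t_j>0.$$
Put $S=\sum m_i+\sum t_j$, and add to $H$ independent geometric variables on $\{0,1,\dots\}$ with means $t_j/y$. Then $H$ is still log-concave, its mean is $S/y$, and $b=yP_0$. Its generating function $\sum_jP_jz^j$ depends only on $(1-z)/y$, which gives (5).

Apart from (13), Sections 3.1–3.4 use no other properties of $H$. Hence Theorem 1(i)–(iii) holds with the term $d/18$ removed from the minimum in (14). The error in the mean is then at most two items when $d\ge2$. We have not proved the bound $1/9$ for this wider class.

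## 5 Conclusions

The two-search formulae of Webster and Kemp are the zero-error case of estimates that hold for any number of searches. Solving one equation for $y_0$ gives the expected number of omissions to within 1/9 of an item, for either search procedure, and the constant is the best possible for this estimate. The same calculation gives an explicit distribution that is equally close to the whole posterior, and repeating it bounds every finite moment. Exact values are available from (17), but already for three searches they cannot be given by an algebraic formula.

## Appendix A: Proof of (13)

Put $\omega=M/(P_0T_2)$. Like $\kappa$, it is regarded as a function of $t=W(y)$, on the interval $I=W((m_1,\infty))\subset(0,S)$.

**A bound for $\kappa$.** Let $q_i=m_i/(y-m_i)$, and let $E_j$ be the elementary symmetric polynomials in the $q_i$, so that $P_j=P_0E_j$. Define
$$\hat T=\sum_{j\ge2}E_j,\qquad \hat M=\sum_{j\ge2}(j-1)E_j,\qquad \hat Q=\hat T^2-E_2\hat M.$$
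Appendix B proves that, for all non-negative $q_i$,
$$9(2+E_1)\,\hat Q\le\hat T^2\hat M.\tag{18}$$
Now $\kappa/\omega=\hat Q/(\hat T^2\hat M)$. Also
$$P_0=\prod_i(1+q_i)^{-1}\ge e^{-E_1}\ge\frac{2-E_1}{2+E_1},$$
so $4/(2+E_1)\le1+P_0$. Thus (18) gives
$$36\kappa\le(1+P_0)\,\omega=\omega+M/T_2.\tag{19}$$

**A bound for averages of $\omega$.** Let $\lambda=S/y$. Then $\lambda\le-\log P_0\le P_0^{-1/2}-P_0^{1/2}$, and so
$$1-t/S=(1-P_0)/\lambda\ge P_0^{1/2}.$$
It follows that $\omega(t)\ge1/P_0\ge(1-t/S)^{-2}$. For distinct $u,w\in I$, in either order, the average $\bar\omega$ of $\omega$ between $u$ and $w$ therefore satisfies
$$\bar\omega\ge\frac1{(1-u/S)(1-w/S)}\ge\frac1{1-u/S}.$$
At the point where $W=u$, log-concavity of the $T_j$ gives
$$\frac1{1-u/S}=\frac{\lambda}{T_1}=\sum_{j\ge1}\frac{T_j}{T_1}\ge\sum_{j\ge1}\frac{T_{j+1}}{T_2}=\frac M{T_2}.$$
Combining this with (19),
$$\bar\omega+\omega(u)-36\kappa(u)\ge0.\tag{20}$$

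**Completion of the proof.** Fix $w\in I$, and let
$$F(u)=(w-u)\int_u^w\omega(t)\,dt-36\int_u^w\kappa(t)(w-t)\,dt.$$
Then $F(w)=0$ and $F'(u)=(u-w)[\bar\omega+\omega(u)-36\kappa(u)]$. By (20), $F$ has its minimum at $w$, so $F(d)\ge0$.

Take $w=W(y)$. The second term of $F(d)$ is $-18R$. In the first term substitute $t=W(z)$, using $dt=-T_2\,dz$ and $\omega T_2=W/b$. That term becomes $18vG(y)$, which proves (13). ∎

## Appendix B: Proof of (18)

We compare coefficients. Neither side contains a variable to a power above three. Consider a monomial with $c$ cubes, $a$ squares and $l$ first powers, of degree $n=3c+2a+l$. Let $L$ and $V$ be its coefficients on the left and right of (18). Both vanish for $n<6$, so assume $n\ge6$.

**The left side.** The part of $\hat Q$ of degree $\nu\ge6$ is
$$\sum_{i=3}^{\nu-3}E_iE_{\nu-i}-(\nu-5)E_2E_{\nu-2},$$
and the lower parts vanish. The coefficient in $\hat Q$ of a monomial with $a$ squares and $l$ first powers, where $\nu=2a+l$, is therefore
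$$\varphi(a,l)=\sum_{i=3}^{\nu-3}\binom l{i-a}-(\nu-5)\binom l{2-a}\le2^l,$$
with $\varphi=0$ for $\nu<6$. Consequently
$$L=\begin{cases}18\varphi(a,l)+9l\,\varphi(a,l-1)+9a\,\varphi(a-1,l+1),&c=0,\\ 9\varphi(a+1,l),&c=1,\\ 0,&c\ge2.\end{cases}$$

**The right side.** By symmetry, the part of $\hat T^2\hat M$ of degree $n$ is $(n/3-1)\sum E_{i_1}E_{i_2}E_{i_3}$, summed over indices that are at least two and total $n$. So $V$ is $n/3-1$ times the number of zero-one matrices with three rows whose column sums are the exponents and whose row sums are all at least two. Without the row condition there are $3^{a+l}$ matrices.

Suppose that $c=0$, and put $h=1+2a+l/2$. A specified row has sum at most one in $2^lh$ matrices. Two specified rows both do so in $J$ matrices, where $J$ equals $l^2+l+1$, $2l+3$, $2$ or $0$ according as $a=0$, $a=1$, $a=2$ or $a\ge3$. All three rows cannot do so. For $c=1$ the corresponding counts are $2^l$ and $\mathbf 1_{a=0}$. Inclusion-exclusion gives
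$$V=\begin{cases}(n-3)(3^{a+l-1}-2^lh+J),&c=0,\\ (n-3)(3^{a+l-1}-2^l+\mathbf 1_{a=0}),&c=1.\end{cases}$$

**Large degrees.** If $c=0$ and $n\ge10$, then
$$\frac{3^{a+l-1}}{2^l}=\frac13\Big(\frac43\Big)^a\Big(\frac32\Big)^n\ge3\Big(1+\frac a3\Big)\Big(1+\frac n2\Big)\ge3\Big(1+\frac n2+a\Big)=3h.$$
Hence $V\ge14h\,2^l\ge9(1+h)2^l\ge L$.

If $c=1$ and $n\ge9$, then $3^{a+l-1}/2^l\ge(3/2)^{n-3}/3>3$. Hence $V\ge12\cdot2^l\ge L$.

**Small degrees.** The remaining cases with $c\le1$ are listed below, together with the monomial of type 331, for which all three matrices are admissible. Each entry gives the exponents followed by $(V,L)$.

| $n$ | No cube | With a cube |
|---|---|---|
| 6 | 222: (6, 18); 2211: (15, 18); 21111: (36, 36); 111111: (90, 90) | 321: (3, 0); 3111: (6, 0) |
| 7 | 2221: (48, 72); 22111: (124, 135); 211111: (320, 315); 1111111: (840, 819) | 322: (8, 9); 3211: (20, 9); 31111: (48, 18); 331: (4, 0) |
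| 8 | 2222: (90, 90); 22211: (245, 216); 221111: (665, 522); 2111111: (1800, 1368); 11111111: (4900, 3780) | 3221: (35, 18); 32111: (95, 36); 311111: (250, 90) |
| 9 | 22221: (372, 189); 222111: (1050, 549); 2211111: (2946, 1539); 21111111: (8232, 4410); 111111111: (23016, 12906) | covered above |

Only five types have $L>V$. Write $[\alpha]$ for the sum of all distinct monomials with exponents $\alpha$. The right side of (18) exceeds the left by at least
$$\begin{aligned}&\big(3[321]-12[222]\big)+\big(6[3111]-3[2211]\big)+\big(4[331]-[322]\big)\\&\quad+\big(11[3211]-24[2221]\big)+\big(30[31111]-11[22111]\big).\end{aligned}$$
Muirhead's inequality (Hardy, Littlewood and Pólya 1952, Theorem 45) states that if $\alpha$ majorises $\beta$, then for non-negative variables the symmetric average of the monomial with exponents $\alpha$ is at least that with exponents $\beta$. Applying it to each set of three, four or five variables and summing gives
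$$[321]\ge6[222],\qquad 3[3111]\ge2[2211],\qquad [331]\ge[322],$$
$$[3211]\ge3[2221],\qquad 2[31111]\ge[22111].$$
Each of the five bracketed differences is therefore non-negative. ∎

## Appendix C: Sharpness of the constant

Fix an integer $d\ge2$. Take $S$ predetermined searches of one item each, with $N_f=S-d-1$, and let $S\to\infty$. By (3), the posterior is proportional to
$$N^{-d-1}\prod_{j<N_f}(1-j/N),\qquad N\ge N_f.$$
When $2N/S^2\to s\in(0,\infty)$, the product tends to $e^{-1/s}$. For large $S$ it is bounded, for all $N\ge N_f$, by
$$\exp\{-N_f(N_f-1)/(2N)\}\le\exp\{-S^2/(4N)\}.$$
Dominated convergence shows that $2N/S^2$ has a limiting density proportional to $s^{-d-1}e^{-1/s}$. Equivalently, $S^2/(2N)$ converges in distribution to a gamma variable $U$ with mean and variance $d$.

Uniformly for $y/S^2$ in compact subsets of $(0,\infty)$, we have $\lambda=S/y\to0$ and $E_j\sim\lambda^j/j!$ for each fixed $j$. The bound $E_j\le E_1^j/j!$ controls the remaining terms. Hence $W(y)\sim S^2/(2y)$ and
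$$\kappa\sim\frac{E_3^2-E_2E_4}{E_2^3}\longrightarrow\frac{1/36-1/48}{1/8}=\frac1{18}.$$
By (10), $R$ converges in distribution to $(U-d)^2/18$. Since $R\ge0$, Fatou's lemma gives $\liminf\langle R\rangle\ge d/18$. Together with (12) and (14), this shows that $\mu^*-\mu\to d/(18(d-1))$, proving Theorem 1(iv). ∎
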